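# Exact Sampling Thresholds of Spectral Estimators for Euclidean Distance Matrix Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—One-step multidimensional scaling (OS-MDS) recovers a point set from Bernoulli-sampled distances by omitting the first of the two truncations in SVD-MDS. We ask at exactly which sample rate it starts to work, and whether the omitted truncation would have lowered that rate. We find the threshold in closed form for deterministic point sets, allowing noise and growing dimension. It is the maximum of a bulk term and a term set by the single farthest point, and the transition is discontinuous when the latter dominates. For noiseless Gaussian points in fixed dimension it is $p=(1+o(1))\log^2 n/n$, rather than the order $\log n/n$ inferred from simulations. In the fixed-dimensional regimes we analyze, the omitted truncation never lowers the threshold, and for skewed point sets it can raise it by an arbitrarily large factor. Finally, we prove that centering with the observed row means reduces the dependence on coherence and dimension from quadratic to linear.**

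## I. Introduction

Euclidean Distance Matrix Completion (EDMC) asks for the positions of $n$ points given some of their pairwise distances. The standard spectral method is SVD-MDS [2], [3], which truncates the zero-filled distance matrix, double centers it, and truncates again. Li and Sun [1] removed the first truncation and proved a sufficient sample rate for the resulting OS-MDS. On Gaussian point sets they observed nearly identical phase transitions for the two methods, which they placed at $p\asymp\log n/n$. We determine where these transitions lie and when they coincide.

### A. Mathematical Setup

Let $Y=[y_1,\dots,y_n]^T\in\mathbb R^{n\times d}$ have rank $d$, with $Y^T\mathbf 1=0$. Put $G=YY^T$ and $s_i=\|y_i\|_2^2$. The squared distances are $D_{ij}=s_i+s_j-2G_{ij}$. Define

$$R^2=\max_i s_i,\qquad \tau=\frac1n\sum_i s_i,\qquad \Sigma=\frac1nY^TY,\qquad U=\frac1{\sqrt n}Y\Sigma^{-1/2}.$$

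The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$. The coherence is $\mu^2=\frac nd\max_i\|U^Te_i\|_2^2$.

Each pair $i<j$ belongs to the sample set $\Omega$ independently with probability $p$, and we write $q=np$. Let $A$ be the adjacency matrix of $\Omega$, and let $\mathcal P_\Omega Z=A\circ Z$ be the entrywise product. We observe $\mathcal P_\Omega\hat D$, where $\hat D=D+\sigma\xi$. The matrix $\xi$ is symmetric, hollow and independent of $\Omega$. Its upper entries are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one.

Let $J=I-\mathbf 1\mathbf 1^T/n$, and let $\mathcal T_k$ retain the $k$ eigenvalues of largest modulus. The two estimators are

$$\hat G_{\rm os}=\mathcal T_d\Big[-\frac1{2p}J(\mathcal P_\Omega\hat D)J\Big],\qquad \hat G_{\rm svd}=\mathcal T_d\Big[-\frac1{2p}J\,\mathcal T_{d+2}(\mathcal P_\Omega\hat D)\,J\Big].\tag{1}$$

Put $\mathrm{err}(\hat G)=\|\hat G-G\|/n$. An estimator is *consistent* if its error tends to zero in probability. It is *inconsistent* if its error exceeds some fixed positive constant with probability tending to one (w.h.p.).

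*Notations:* $\|\cdot\|$ is the spectral norm and $\sigma_k(\cdot)$ is the $k$-th singular value. Limits are taken as $n\to\infty$, and are in probability for random quantities. A matrix is $o(1)$ if its norm is. $V_S$ denotes the rows of $V$ indexed by $S$. Constants may depend on the law of $\xi_{12}$.

*Organization:* Sections I-B and I-C give the results and their context. Section II evaluates the thresholds on standard models. Section III contains the proofs, and Section IV concludes.

### B. Main Result

The critical expected degree turns out to be

$$q_c=\frac{\max\{4\tau^2+\sigma^2,\ (R^2-\tau)(R^2+3\tau)\}}{4\lambda_d^2}.\tag{2}$$

We normalize so that $\lambda_d\to1$, and measure the two terms by

$$\eta_n^2=\frac{4\tau^2+\sigma^2}{4q},\qquad \theta_n^2=\frac{(R^2+\tau)^2-4\tau^2}{4q}.$$

**Assumption I.1.** *The point sets are deterministic, $d$ and $\sigma$ may depend on $n$, and:*

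*(a) $p\to0$ and $q/\log^{3/2}n\to\infty$;*

*(b) $\lambda_d\to1$, $\lambda_1=O(1)$, $\eta_n\to\eta<\infty$ and $\theta_n\to\theta<\infty$;*

*(c) for each fixed $\epsilon>0$, only $O(n/q)$ indices satisfy $|s_i-\tau|>\epsilon\sqrt q$.*

Condition (c) holds whenever $\frac1n\sum_is_i^2$ is bounded. It also holds for Gaussian points with $d^2=O(q)$.

Put $\psi(x)=x+\eta^2/x$ and $L=\psi(\max\{\theta,\eta\})$, with $L=0$ if $\theta=\eta=0$. Let $\hat U$ contain the $d$ eigenvectors retained by OS-MDS.

**Theorem I.1 (Threshold of OS-MDS).** *Under Assumption I.1:*

*(i) If $\max\{\theta,\eta\}<1$, that is, $\lim q/q_c>1$, then*

$$\sigma_d(U^T\hat U)^2\to1-\eta^2,\qquad \mathrm{err}(\hat G_{\rm os})\to\tfrac12\Big(\eta^2+\eta\sqrt{4+5\eta^2}\Big).$$

*(ii) If $\max\{\theta,\eta\}>1$, then $\sigma_d(U^T\hat U)\to0$ and $\mathrm{err}(\hat G_{\rm os})\ge L-o(1)$, where $L>1$.*

*Without Assumption I.1:*

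*(iii) If $p\to0$, $q\to\infty$, $\lambda_1=O(1)$ and $\max\{\theta_n,\eta_n\}\to\infty$, then $\mathrm{err}(\hat G_{\rm os})\to\infty$.*

The limits in (i) do not involve $\theta$. The farthest point has no first-order effect until $\theta$ reaches one, and then a whole coordinate direction is lost. The threshold is a maximum rather than a sum, so noise does not move this jump.

For noiseless isotropic sets in fixed dimension with $\mu\to\infty$, (2) reads $q_c\sim\mu^4d^2/4$. The factor $\mu^4d^2$ in [1, Thm. I.1] is therefore necessary for each such sequence covered by the theorem.

To compare the two estimators, fix $d$. Suppose that the empirical law of the points converges weakly to a law $\pi$, and that $\frac1n\sum_i s_i^2\to\mathbb E_\pi\|y\|_2^4<\infty$. Assume that the covariance $\Sigma_\pi$ has smallest eigenvalue one and that $\pi$ is not supported on a sphere. Define

$$\beta=\Sigma_\pi^{-1/2}\,\mathbb E_\pi\big[\|y\|_2^2\,y\big],\qquad \omega^2=\mathrm{Var}_\pi\|y\|_2^2-\|\beta\|_2^2>0,$$

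$$K_\pi=\begin{pmatrix}\Sigma_\pi&0&-\beta/2\\0&0&-\omega/2\\-\beta^T/2&-\omega/2&-\mathrm{tr}\,\Sigma_\pi\end{pmatrix}.\tag{3}$$

The vector $\beta$ measures skewness. Let $\rho$ be the smallest positive eigenvalue of $K_\pi$. Set $\theta_*=1$ if $\beta=0$, and $\theta_*=\rho$ otherwise.

**Theorem I.2 (The omitted truncation).** *In this setting, consider either of two regimes.*

*(U) Assumption I.1(a) holds, $\sigma^2=o(q)$, and $\theta=\lim R^2/(2\sqrt q)<\infty$.*

*(B) $\sigma=0$, the support of $\pi$ has finite diameter $\ell$, $\max_{ij}D_{ij}\to\ell^2$, and*

$$\theta:=\lim\frac{\ell^2}{2q}\sqrt{\frac{2\log n}{\log\log n}}\in(0,\infty).$$

*Then OS-MDS is consistent if $\theta<1$ and inconsistent if $\theta>1$. SVD-MDS is consistent if $\theta<\theta_*$, and inconsistent if $\theta>\theta_*$ and $\theta\ne1$. Moreover,*

$$\rho\le\min\{1,\ \omega^2/(4\,\mathrm{tr}\,\Sigma_\pi)\},$$

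*and $\rho<1$ whenever $\beta$ has a nonzero component in the bottom eigenspace of $\Sigma_\pi$.*

For isotropic laws, the two thresholds thus agree exactly when the skewness vanishes. The agreement seen in [1] reflects the symmetry of the Gaussian law.

The geometric terms in (2) come from $s_i+s_j$, which $J$ removes from a full matrix but not from a masked one. This suggests centering before filling with zeros. Let $\hat r_i$ be the mean of the observed entries in row $i$, and let $\bar r=\frac1n\sum_i\hat r_i$. Define

$$\hat G_{\rm c}=\mathcal T_d\Big[-\frac1{2p}J\,\mathcal P_\Omega\big(\hat D-\hat r\mathbf 1^T-\mathbf 1\hat r^T+\bar r\mathbf 1\mathbf 1^T\big)J\Big].\tag{4}$$

This adds only $O(n+|\Omega|)$ operations to OS-MDS.

**Theorem I.3 (Centering first).** *For every point set, if $q\ge C\log n$, then with probability at least $1-C/n$,*

$$\mathrm{err}(\hat G_{\rm c})\lesssim\sqrt{\frac{\lambda_1R^2+\sigma^2}{q}}+\frac{R^2\sqrt{\log n}}{q}.$$

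Since $R^2\le\mu^2d\lambda_1$, the bound $\|\hat G_{\rm c}-G\|\lesssim\epsilon\|G\|+\sigma\sqrt{n/p}$ holds once

$$q\gtrsim\max\{\log n,\ \mu^2d/\epsilon^2,\ \mu^2d\sqrt{\log n}/\epsilon\}.$$

The condition for the same bound in [1] is $q\gtrsim\max\{\log^2n,\ \mu^4d^2/\epsilon^2\}$.

### C. Related Works

SVD-MDS was introduced in [2] and analyzed further in [3]. Error bounds for OS-MDS appear in [1] and [4, Lemma 5.6], and it initializes the algorithms of [4], [5]. These guarantees are sufficient conditions on $p$. For general matrix completion, Cai, Lu and You [6] prove an order-wise lower bound for spectral initialization on a constructed family. We know of no earlier exact threshold for either estimator in (1), and no separation between them. Our thresholds concern these estimators. They do not limit other methods, such as the convex program of [7].

The bulk term of (2) is a Baik–Ben Arous–Péché transition [8], and the overlap $1-\eta^2$ is the classical one [9]. See [10] for sparse Wigner noise and [11] for fully observed MDS with ambient noise.

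That heavy rows can ruin spectral completion was noted in [12]. Tikhomirov and Youssef [13] and Alt, Ducatez and Knowles [14] located the outlier eigenvalues created by degree fluctuations at $q\asymp\log n$, and our $\psi(\theta)$ has the same form. In Theorem I.1 the heavy rows come instead from the geometry. There may be $n^{1-o(1)}$ of them, and they compete with a signal of growing rank. Statistical-physics studies of PCA with sparse or inhomogeneous noise include [15], [16].

The scale in regime (B) comes from the random graph estimates of [17], which we use directly. Double centering with observed means was used for network mapping in [18]. Our contribution to (4) is its guarantee.

## II. Worked Examples

The values below are computed from the theorems. We report no simulations. For random point sets, the theorems are applied conditionally on the points.

### A. Gaussian Point Sets

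Let $y_i=g_i-\bar g$, where the $g_i\sim\mathcal N(0,I_d)$ are independent and $d=o(\sqrt n)$. Put $h(x)=\frac12(x-d-d\log(x/d))$, and let $r>d$ solve $h(r)=\log n$.

**Corollary II.1.** *For these point sets,*

$$q_c=(1+o(1))\max\Big\{d^2+\frac{\sigma^2}4,\ \frac{(r-d)(r+3d)}4\Big\},\tag{5}$$

*and Assumption I.1(c) holds if $q\gtrsim q_c$. In particular, let $d$ be fixed, $\sigma=0$, $p\to0$, $q\to\infty$ and $q/\log^2n\to c$.*

- *If $c>1$, both estimators are consistent.*
- *If $0<c<1$, both are inconsistent, and $\mathrm{err}(\hat G_{\rm os})\ge c^{-1/2}-o(1)$.*
- *If $c=0$, then $\mathrm{err}(\hat G_{\rm os})\to\infty$.*

*Proof:* Standard estimates give $\Sigma=I+o(1)$, $\tau=d+o(1)$ and $\max_i|s_i-\|g_i\|_2^2|=o(1)$. For (5) it suffices to show $R^2/r\to1$.

The function $h$ is convex with $h(d)=0$, so $h((1+\epsilon)r)\ge(1+\epsilon)\log n$. The Chernoff bound $\mathbb P(\chi_d^2>x)\le e^{-h(x)}$ then gives $R^2\le(1+o(1))r$.

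For the lower bound, put $x=(1-\epsilon)r$. If $x<d$, use $R^2\ge\tau$. Otherwise $r=O_\epsilon(\log n)$ and $h(x)\le(1-\epsilon)\log n$. Stirling's formula gives $\mathbb P(\chi^2_d>x)\gtrsim x^{-1}e^{-h(x)}\gg1/n$, so w.h.p. some $\|g_i\|_2^2$ exceeds $x$.

Since $\mathbb E(\chi_d^2-d)^4\lesssim d^2\lesssim q$, Markov's inequality gives (c) in probability. For fixed $d$ we have $r\sim2\log n$ and $\beta=0$, and the three cases follow from Theorems I.1 and I.2. ∎

The experiment in [1] declares success when $\|\hat G-G\|<\|G\|$. For OS-MDS, its asymptotic edge is therefore $p=\log^2n/n$, with constant one. The reading $\log n/n$ in [1] treats the Gaussian coherence as bounded, whereas $\mu^2d\sim2\log n$. The theorem of [1] is unaffected.

For $\sigma=0$, the two terms of (5) cross at $r=(2\sqrt2-1)d$, that is, at $d\approx8.89\log n$. Below this dimension the limiting overlap jumps at the threshold. Above it the overlap rises continuously from zero. For all $d=o(\sqrt n)$ we have $q_c\asymp(d+\log n)^2$, while (4) is consistent once $q\gg(d+\log n)\sqrt{\log n}$.

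### B. Skewed Point Sets

Take $d=2$ and $\sigma=0$, with independent centered standard exponential coordinates. Then $R^2\sim\log^2n$ and $\|\beta\|_2^2=\omega^2=8$. The OS-MDS threshold is $q\sim\frac14\log^4n$. Here $\rho\approx0.3633$ is a root of $x^3+x^2-6x+2$, so SVD-MDS needs $\rho^{-2}\approx7.6$ times as many distances.

The factor can be arbitrarily large. Smooth a skewed law on a circle by a small Gaussian. Then $\beta\ne0$ while $\omega$, and hence $\rho$, is as small as we like.

### C. Bounded Point Sets

For uniform points in a square, normalization gives $\ell^2=24$ and $\beta=0$. Without noise, both estimators have threshold

$$q\sim12\sqrt{2\log n/\log\log n}.$$

This is asymptotically below the connectivity threshold $\log n$. The points left isolated are too few to affect the spectral error.

## III. Proof

We use Wigner's semicircle law under the Lindeberg condition [19, Thm. 2.9] and the following three published bounds.

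**Lemma III.1.**

*(a) ([20, Sec. 4.3], sharpening [21].) Let $Z$ be symmetric of size at most $n$, with independent centered upper entries bounded by $b$. Let $v=\max_i\sum_j\mathbb EZ_{ij}^2$. For each $\epsilon>0$, with probability at least $1-n^{-10}$,*

$$\|Z\|\le(2+\epsilon)\sqrt v+C_\epsilon b\sqrt{\log n}.$$

*(b) (Talagrand [22, Cor. 4.10].) A convex 1-Lipschitz function of independent variables bounded by $b$ differs from its median by more than $t$ with probability at most $4e^{-t^2/(16b^2)}$.*

*(c) (Matrix Bernstein [23, Thm. 6.1.1].) Let $Z$ be a sum of independent centered matrices, each of norm at most $b$ and with dimensions at most $n$. With $v=\max\{\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\}$, we have $\mathbb E\|Z\|\lesssim\sqrt{v\log n}+b\log n$.*

**Lemma III.2.** *Let $\zeta$ be symmetric and independent of $\Omega$, with i.i.d. centered upper entries satisfying $\mathbb Ee^{c\zeta_{12}^2}\le1+a$. With probability at least $1-1/n$,*

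$$\|\mathcal P_\Omega\zeta\|\lesssim\sqrt{(aq+\log n)/c}.$$

*Proof:* Let $Z$ be $n\times n$ with i.i.d. entries distributed as $A_{12}\zeta_{12}$, and let $k=\lceil\log n\rceil$. Jensen's inequality gives $\mathbb E\|\mathcal P_\Omega\zeta\|^k\le\mathbb E\|Z+Z^T\|^k$. By Seginer's theorem [24, Thm. 1.1], $\mathbb E\|Z\|^k$ is at most $C^k$ times the $k$-th moment of the largest row or column norm.

Each row or column $z$ satisfies $\mathbb Ee^{c\|z\|_2^2}\le(1+pa)^n\le e^{aq}$. Hence $\mathbb P(c\|z\|_2^2>aq+t)\le e^{-t}$. A union bound and Markov's inequality finish the proof. ∎

Throughout, write

$$M=-\frac1{2q}\mathcal P_\Omega\hat D=K+W,\qquad K=-\frac D{2n},\qquad N=JMJ=U\Sigma U^T+JWJ.$$

Thus $\hat G_{\rm os}/n=\mathcal T_dN$. The matrix $W$ is hollow, with independent centered upper entries

$$W_{ij}=-\frac1{2q}\big[(A_{ij}-p)D_{ij}+\sigma A_{ij}\xi_{ij}\big].$$

### A. Reduction to a Bordered Wigner Matrix

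Assumption I.1 is in force in this subsection and the next. It implies that $R^2$, $\sigma$ and $d\le\tau/\lambda_d$ are all $O(\sqrt q)$.

Let $i_*$ index a farthest point. Choose $\epsilon_n\to0$ so slowly that

$$S=\{i:|s_i-\tau|>\epsilon_n\sqrt q\}\cup\{i_*\}$$

satisfies $|S|\le nq^{-3/4}$. Let $T$ be its complement. Then

$$\frac{|S|\log n}n\to0,\qquad\frac{|S|d}n\to0,\qquad\|U_S\|^2\le\frac{|S|R^2}{n\lambda_d}\to0.\tag{6}$$

Choose $t_n\to\infty$ so slowly that $b=Ct_n/\sqrt q$ satisfies

$$b^2(\log^{3/2}n+\sqrt q)\to0.\tag{7}$$

We alter $W$ in three ways.

1. Delete the term $-2G_{ij}$ from $D_{ij}$. Since $\sum_jG_{ij}^2\le n\lambda_1R^2$, the change has row variances at most $\lambda_1R^2/q\to0$. Its entries are $O(q^{-1/2})$.
2. Replace $s_i$ by $\tau$ for $i\in T$. The change has row variances at most $\epsilon_n^2$ and entries $O(q^{-1/2})$.
3. Replace $\xi_{ij}$ by the centered version of $\xi_{ij}1_{\{|\xi_{ij}|\le t_n\}}$. By dominated convergence, the discarded part satisfies Lemma III.2 with $c$ fixed and $a\to0$.

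By Lemmas III.1(a) and III.2, each change is $o(1)$. The altered entries are bounded by $b$ and have variance $O(1/n)$. The $S\times S$ block is therefore $o(1)$ as well, and

$$W=\begin{pmatrix}0&B\\B^T&X\end{pmatrix}+o(1).\tag{8}$$

The blocks $B$ and $X$ are independent. The upper entries of $X$ are i.i.d., with $n\mathbb EX_{ij}^2\to\eta^2$. The entries in row $i$ of $B$ have a common variance $v_i/n$, and

$$\max_iv_i=v_{i_*}\to\theta^2+\eta^2.$$

Lemma III.1(a) gives $\|X\|\le2\eta+o(1)$. It also gives $\|B\|=O(1)$, both w.h.p. and in expectation.

Let $J_T$ be the centering matrix on $T$. Since $|S|=o(n)$, we have $J=(I_S\oplus J_T)+o(1)$ and $\mathbb E\|B-BJ_T\|_F^2=O(|S|/n)$. Hence

$$JWJ=H+o(1),\qquad H=\begin{pmatrix}0&B\\B^T&X'\end{pmatrix},\qquad X'=J_TXJ_T.\tag{9}$$

### B. Resolvent Estimates

Let $\nu$ be the semicircle law on $[-2\eta,2\eta]$, with $\nu=\delta_0$ if $\eta=0$. Its Stieltjes transform $m(z)=\int(z-x)^{-1}d\nu(x)$ satisfies $m(\psi(x))=1/x$ for $x>\eta$. Since $b\to0$ and $X'-X$ has rank at most two, the spectral distribution of $X'$ converges to $\nu$.

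**Lemma III.3.** *Fix $z>2\eta$, and let $Q=(z-X')^{-1}$ or $Q=(z+X')^{-1}$.*

*(a) $BQB^T=m(z)\,\mathrm{Diag}(v_i)+o(1)$.*

*(b) If $V\in\mathbb R^{|T|\times d}$ is deterministic, $\|V\|\le1$ and $V^T\mathbf 1=0$, then $V^TQV=m(z)V^TV+o(1)$.*

*Proof:* We treat the first choice of $Q$, since $-X$ has the same properties as $X$. Put $\gamma=2/(z-2\eta)$. The event $\mathcal E=\{\|X\|\le(z+2\eta)/2\}$ holds w.h.p., and on it $0\prec Q\preceq\gamma I$. Also $\mathrm{tr}\,Q/n\to m(z)$.

(a) Condition on $X$ in $\mathcal E$, and let $B_i^T$ denote row $i$ of $B$. The function $\|Q^{1/2}B_i\|_2$ is convex and $O(1)$-Lipschitz, with second moment $v_i\,\mathrm{tr}\,Q/n$. By Lemma III.1(b) and a union bound, every diagonal entry of $BQB^T$ is within $O(b\sqrt{\log n})$ of its mean w.h.p.

For the off-diagonal part $O$ we use decoupling. The matrix $O$ is four times the average, over all $I\subseteq S$, of the block $B_IQB_{S\setminus I}^T$ padded with zeros. Fix $I$ and condition on $F=QB_{S\setminus I}^T$, whose rows we call $f_j^T$. Then

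$$B_IF=\sum_{i\in I,\ j\in T}B_{ij}\,e_if_j^T$$

is a sum of independent centered matrices. Its variance parameter is $O(|S|\|F\|^2/n)$. Lemma III.1(c) gives

$$\mathbb E\big[\|B_IF\|\ \big|\ F\big]\lesssim\|F\|\sqrt{\frac{|S|\log n}n}+b\log n\,\max_j\|f_j\|_2.$$

Each $\|f_j\|_2=\|B_{S\setminus I}Qe_j\|_2$ is convex and $O(1)$-Lipschitz in $B$, with second moment $O(|S|/n)$. Hence $\mathbb E\max_j\|f_j\|_2\lesssim\sqrt{|S|/n}+b\sqrt{\log n}$. By (6) and (7),

$$\mathbb E\|O\|\lesssim\sqrt{\frac{|S|\log n}n}+b^2\log^{3/2}n\to0.$$

(b) For a unit vector $u\perp\mathbf 1$, define

$$\Phi_u(X)=\max_{\|x\|_2\le\gamma}\big\{2u^Tx-x^T(z-J_TXJ_T)x\big\}.$$

This function is convex and $O(1)$-Lipschitz in $X$, and it equals $u^TQu$ on $\mathcal E$.

To locate its median, take a bounded continuous $f$ equal to $(z-x)^{-1}$ for $|x|\le(z+2\eta)/2$. The law of $X'$ is invariant under permutations, so $\mathbb Ef(X')$ acts as a scalar on $\mathbf 1^\perp$. Taking traces shows that this scalar tends to $m(z)$. On $\mathcal E$ we have $\Phi_u=u^Tf(X')u$, and $\Phi_u$ concentrates by Lemma III.1(b). Its median therefore tends to $m(z)$, uniformly in $u$.

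Now apply Lemma III.1(b) on a $1/4$-net of the unit sphere of the range of $V$. For fixed $t>0$, the failure probability is at most $4\cdot9^de^{-ct^2/b^2}$. This tends to zero because $db^2\to0$. ∎

**Lemma III.4.** *We have $\|H\|\to L$ and $\lambda_{\min}(N)\to-L$. For each fixed $z>L$,*

$$U^T(z-H)^{-1}U=m(z)I+o(1).\tag{10}$$

*Proof:* *Upper bound.* Write $z=\psi(x)$ with $x>\max\{\theta,\eta\}$. By Lemma III.3(a), the Schur complement of $z\mp X'$ in $z\mp H$ satisfies

$$z-BQB^T\succeq\Big(x+\frac{\eta^2}x-\frac{\theta^2+\eta^2}x-o(1)\Big)I=\Big(\frac{x^2-\theta^2}x-o(1)\Big)I.\tag{11}$$

Thus $z\mp H\succ0$ w.h.p., and $\|H\|\le L+o(1)$.

*Proof of (10).* By (6) and $JU=U$, the matrix $U$ differs by $o(1)$ from $V=J_TU_T$ padded with zeros. With $Q=(z-X')^{-1}$, block inversion gives

$$U^T(z-H)^{-1}U=V^TQV+(BQV)^T(z-BQB^T)^{-1}(BQV)+o(1).$$

On $\mathcal E$ we have $\mathbb E[\|BQV\|_F^2\mid X]=O(|S|d/n)\to0$. So (10) follows from (11) and Lemma III.3(b).

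*Lower bound.* Since $N\succeq JWJ$, it remains to show $\lambda_{\min}(N)\le-L+o(1)$.

Suppose $\theta\le\eta$, so that $L=2\eta$. Since $d=o(n)$, the semicircle law gives $d+1$ eigenvalues of $X'$ that are at most $-2\eta+o(1)$. By interlacing, the same holds for $H$. Adding the rank-$d$ matrix $U\Sigma U^T$ leaves at least one such eigenvalue.

Suppose $\theta>\eta$, so that $L>2\eta$. Put $Q=(L+X')^{-1}$ and $w=(e_{i_*},-QB_{i_*})$. Then $\|w\|_2\ge1$, and

$$w^T(L+H)w=L-B_{i_*}^TQB_{i_*}\to L-\frac{\theta^2+\eta^2}\theta=0.$$

Also $U^Tw\to0$. This follows from (6) and from $\mathbb E[\|U_T^TQB_{i_*}\|_2^2\mid X]=O(d/n)$ on $\mathcal E$. Hence the Rayleigh quotient of $N$ at $w$ tends to $-L$. ∎

### C. Proof of Theorem I.1

Rotate the points so that $\Sigma$ is diagonal. For all sufficiently large fixed $z$, (9), (10) and the Woodbury identity give

$$U^T(z-N)^{-1}U=\big(m(z)^{-1}I-\Sigma\big)^{-1}+o(1).$$

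Let $\nu_\lambda$ be the law with Stieltjes transform $(m(z)^{-1}-\lambda)^{-1}$. If $\eta=0$, then $\nu_\lambda=\delta_\lambda$. Otherwise Stieltjes inversion gives

$$d\nu_\lambda(x)=\frac{\eta^2}{\eta^2+\lambda^2-\lambda x}\,d\nu(x)+\Big(1-\frac{\eta^2}{\lambda^2}\Big)_+d\delta_{\psi(\lambda)}(x).\tag{12}$$

The norm of $N$ is bounded w.h.p. On a compact interval, the functions $(z-x)^{-1}$ with $z$ large span a dense subspace of the continuous functions. Therefore, for every fixed continuous $f$,

$$U^Tf(N)U=\mathrm{Diag}\Big(\int f\,d\nu_{\lambda_k}\Big)+o(1).\tag{13}$$

*Part (i).* Here $L<\psi(1)$. Take $L<t<t'<\psi(1)$ and a continuous $\chi$ that vanishes below $t$ and equals one above $t'$. By (13),

$$U^T\chi(N)U=\Gamma^2+o(1),\qquad \Gamma=(I-\eta^2\Sigma^{-2})^{1/2}.$$

This matrix is invertible w.h.p., so $N$ has $d$ eigenvalues above $t$. The same argument applies with $t'$ in place of $t$. By Weyl's inequality, all other eigenvalues have modulus at most $L+o(1)$. Thus $\chi(N)=\hat U\hat U^T$ w.h.p., which gives the overlap.

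Put $F=\chi(N)U\Gamma^{-1}$. By (13),

$$F^TF=I+o(1),\qquad U^TF=\Gamma+o(1),\qquad F^TNF=\psi(\Sigma)+o(1).$$

It follows that

$$(\hat G_{\rm os}-G)/n=[F,U]\,\Lambda\,[F,U]^T+o(1),\qquad\Lambda=\psi(\Sigma)\oplus(-\Sigma).$$

The main term has the same norm as $P^{1/2}\Lambda P^{1/2}$, where

$$P=[F,U]^T[F,U]=\begin{pmatrix}I&\Gamma\\\Gamma&I\end{pmatrix}+o(1).$$

The square root is uniformly continuous in spectral norm. So, up to $o(1)$, this matrix splits into $2\times2$ blocks. The block for $\lambda=\lambda_k$ has trace $\eta^2/\lambda$ and determinant $-\eta^2(1+\eta^2/\lambda^2)$. Its norm is

$$\tfrac12\Big(\eta^2/\lambda+\eta\sqrt{4+5\eta^2/\lambda^2}\Big).$$

This is largest at $\lambda_d\to1$, which proves (i).

*Part (ii).* By (12), $\nu_1$ has no mass on $\{|x|\ge L\}$, and every $\nu_\lambda$ is dominated by $\nu$ on the negative axis. Given small $\epsilon>0$, choose $L-\epsilon<t<t'<L$ with

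$$\nu_1(|x|>t)<\epsilon,\qquad\nu(x<-t)<\epsilon.$$

We use (13) with continuous cutoffs between $t$ and $t'$, in two cases.

- If $\sigma_d(N)\ge t'$, then the last column $u_d$ of $U$ satisfies $\|\hat U^Tu_d\|_2^2\le\epsilon+o(1)$.
- If $\sigma_d(N)<t'$, then by Lemma III.4 the bottom eigenvector $x$ of $N$ is retained w.h.p. Its eigenvalue is below $-t'$, so $\|U^Tx\|_2^2\le\epsilon+o(1)$.

In both cases the range of $\hat U$ contains a unit vector $x$ with $\|U^Tx\|_2^2\le\epsilon+o(1)$ and $\|Nx\|_2\ge t'$. In the first case this holds because $U^T\hat U$ is square. Hence

$$\sigma_d(U^T\hat U)^2\le\epsilon+o(1),\qquad\mathrm{err}(\hat G_{\rm os})\ge L-\epsilon-\lambda_1\sqrt\epsilon-o(1).$$

Letting $\epsilon\to0$ proves (ii).

*Part (iii).* Fix $k\ne i_*$ and put $x=W(e_{i_*}-e_k)$. All sums below run over $j\notin\{i_*,k\}$, and these $x_j$ are independent and centered. Row $i_*$ of $D$ has mean $R^2+\tau$ and entries at most $4R^2$. By Cauchy–Schwarz,

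$$v:=\sum\mathbb Ex_j^2\ge(1-o(1))(\theta_n^2+\eta_n^2)\to\infty.$$

Also $\sum\mathbb Ex_j^4\lesssim(R^8+\sigma^4)/q^3\lesssim v^2/q$. Chebyshev's inequality now gives

$$2\|JWJ\|^2\ge\|Jx\|_2^2\ge\sum x_j^2-\frac{(\sum x_j)^2}{n-2}=(1+o(1))v.$$

Since $\|\mathcal T_dN\|=\|N\|$, we obtain $\mathrm{err}(\hat G_{\rm os})\ge\|JWJ\|-2\lambda_1\to\infty$. ∎

### D. Proof of Theorem I.2

*The signal.* Let $\bar e=\mathbf 1/\sqrt n$ and $w=(s-\tau\mathbf 1)/\sqrt n$. Let $f$ be the normalized component of $w$ orthogonal to $U$, and put $V=[U,f,\bar e]$. Then

$$K=U\Sigma U^T-\tau\bar e\bar e^T-\tfrac12(w\bar e^T+\bar ew^T)=VK_\pi V^T+o(1).$$

The matrix $K_\pi$ has trace zero and determinant $-\omega^2\det\Sigma_\pi/4\ne0$. By interlacing with $\Sigma_\pi\oplus0$, its eigenvalues are

$$k_1\ge\dots\ge k_d\ge1\ge\rho>0>k_-,\qquad k_j\ge\lambda_j(\Sigma_\pi).$$

The trace gives $|k_-|>\mathrm{tr}\,\Sigma_\pi\ge1$. The determinant then gives $\rho\le\omega^2/(4\,\mathrm{tr}\,\Sigma_\pi)$.

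Eigenvalues in $(0,1)$ are the roots of

$$4(x+\mathrm{tr}\,\Sigma_\pi)=\omega^2/x+\beta^T(x-\Sigma_\pi)^{-1}\beta.$$

If $\beta$ has a component in the bottom eigenspace, the right side runs from $+\infty$ to $-\infty$ on $(0,1)$. Hence $\rho<1$ in that case.

*The noise.* We claim that in both regimes

$$\|WV\|\to0,\qquad\|W\|\to\theta.\tag{14}$$

In regime (U), Assumption I.1 holds with $\eta=0$. Thus $X=o(1)$ and $W=H+o(1)$, and Lemma III.4 gives $\|W\|\to\theta$. Convergence of fourth moments makes the $s_i^2$ uniformly integrable, so $\|V_S\|\to0$. Also $\mathbb E\|BV_T\|_F^2=O(|S|/n)$. Now (8) gives $\|WV\|\to0$.

In regime (B), $\mathbb E\|WV\|_F^2=O(1/q)$. Put $\Delta=2\log n/\log\log n\asymp q^2$. For $1\le q=o(\log n)$, [17, Cor. 1.3] states that w.h.p.

$$\|A-\mathbb EA\|\le(1+o(1))\sqrt{\frac{\log n}{\log((\log n)/q)}}+C\sqrt q.$$

Here the right side is $(1+o(1))\sqrt\Delta$.

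Let $A_0$ result from deleting all edges at vertices of degree above $q^{3/2}$. By Chernoff's bound there are at most $n/q$ such vertices w.h.p. By [25, Thm. 2.1], w.h.p. deleting edges at any $10n/q$ vertices leaves a matrix within $O(\sqrt q+\sqrt{d'})$ of $\mathbb EA$, where $d'$ is the largest remaining degree. Thus $\|A_0-\mathbb EA\|=O(q^{3/4})$, and $\|A-A_0\|\le(1+o(1))\sqrt\Delta$.

Schur's bound $\|Z\circ G\|\le R^2\|Z\|$ gives $\|Z\circ D\|\le4R^2\|Z\|$. Since $A-A_0$ and $D$ have nonnegative entries,

$$2q\|W\|\le4R^2\|A_0-\mathbb EA\|+\max_{ij}D_{ij}\,\|A-A_0\|\le(\ell^2+o(1))\sqrt\Delta.$$

For the reverse inequality, fix $\epsilon>0$. There are disjoint index sets $I,I'$, each of size proportional to $n$, with $D_{ij}\ge\ell^2-\epsilon$ on $I\times I'$. The numbers of neighbors in $I'$ of the vertices of $I$ are independent binomials. Each exceeds $(1-\epsilon)\Delta$ with probability $n^{-1+\epsilon+o(1)}$, so w.h.p. one of them does. The corresponding row of $2qW$ has norm at least $(1-p)(\ell^2-\epsilon)\sqrt{(1-\epsilon)\Delta}$. This proves (14).

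*The truncations.* The rest is deterministic. To prove inconsistency, it suffices to rule out error tending to zero along any sequence of outcomes satisfying (14). With $\Pi=I-VV^T$, we have

$$M=VK_\pi V^T+\Pi W\Pi+o(1),\qquad N=U\Sigma U^T+\Pi W\Pi+o(1).\tag{15}$$

Suppose that a symmetric $Z$ satisfies $\mathcal T_dZ=G/n+o(1)$. Then its retained eigenspace converges to the range of $U$, and $\sigma_d(Z)\to1$. Consequently

$$U^TZU=\Sigma+o(1),\qquad\|Z(I-UU^T)\|\le1+o(1).\tag{16}$$

By (15), OS-MDS is consistent for $\theta<1$, and $N$ violates (16) for $\theta>1$.

For SVD-MDS, put $Z=J(\mathcal T_{d+2}M)J$. There are three cases.

*Case $\theta<\rho$.* Here $\mathcal T_{d+2}M=K+o(1)$. So $Z=G/n+o(1)$, and SVD-MDS is consistent.

*Case $\rho\le\theta<1$.* Let $x_0=(a,a',a'')$ be the unit eigenvector of $K_\pi$ for $\rho$, and let $x=Vx_0$. The first truncation keeps the other $d+1$ signal eigenpairs. It keeps one further eigenpair $(\alpha,u)$ of $M$, with $|\alpha|\to\theta$. Thus

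$$Z=G/n+J(\alpha uu^T-\rho xx^T)J+o(1).\tag{17}$$

The eigenvector equations include $(\Sigma_\pi-\rho)a=a''\beta/2$ and $\rho a'=-\omega a''/2$. They force $a''\ne0$, so $U^Tx=a$ vanishes exactly when $\beta=0$.

Suppose $\beta=0$. The range of $U$ is then spanned by signal eigenvectors with eigenvalues at least one, so $U^Tu\to0$. Passing to a subsequence, either $\alpha>0$, or $\alpha<0$ and hence $u^Tx\to0$. Either way, the middle term of (17) has norm at most $\theta+o(1)$. It also asymptotically annihilates $U$, so $\mathcal T_d$ removes it. SVD-MDS is consistent.

Suppose $\beta\ne0$ and $\theta>\rho$. Neither $\theta$ nor $-\theta$ is an eigenvalue of $K_\pi$, so $V^Tu\to0$. Then $U^TZU=\Sigma-\rho aa^T+o(1)$, which contradicts (16).

*Case $\theta>1$.* Let $j\le d+1$ be the number of eigenvalues of $K_\pi$ with modulus at least $\theta$. By (15), $\sigma_{j+1}(M)\ge\theta-o(1)$. The top $j+1$ eigenvectors of $M$ are all retained. In their span, choose a unit vector $u$ orthogonal to the $j$ corresponding eigenvectors of $VK_\pi V^T$.

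The remaining signal eigenvectors are approximate eigenvectors of $M$, with eigenvalues of modulus strictly below $\theta$. They are therefore asymptotically orthogonal to that span. So $V^Tu\to0$ and $V^TMu\to0$. Hence $Zu=Mu+o(1)$ has norm at least $\theta-o(1)$, which contradicts (16). ∎

### E. Proof of Theorem I.3

Each estimate below fails with probability $O(1/n)$. All degrees lie in $[q/2,2q]$. Write $\hat r_i=s_i+\tau+h_i$, where

$$h_i=\frac1{\deg i}\sum_jA_{ij}\big(s_j-\tau-2G_{ij}+\sigma\xi_{ij}\big).$$

The numbers $s_j-\tau-2G_{ij}$ are bounded by $3R^2$ and sum to zero over $j$. Apply Bernstein's inequality to them, and the sub-Gaussian tail bound to the noise given $\Omega$. This gives

$$\|h\|_\infty\lesssim(R^2+\sigma)\sqrt{(\log n)/q}.$$

Let $\bar h$ be the mean of the $h_i$, and put $F=\mathrm{Diag}(h_i-\bar h/2)$. The centered entries in (4) are

$$\hat D_{ij}-\hat r_i-\hat r_j+\bar r=-2G_{ij}+\sigma\xi_{ij}-F_{ii}-F_{jj}.$$

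Put $\bar A=A-p\mathbf 1\mathbf 1^T$. Since $J\mathbf 1=0$, we have $J(FA+AF)J=J(F\bar A+\bar AF)J$. By Weyl's inequality, truncation at most doubles the distance to a rank-$d$ matrix. Therefore

$$\mathrm{err}(\hat G_{\rm c})\le\frac2q\|\mathcal P_\Omega G-pG\|+\frac\sigma q\|\mathcal P_\Omega\xi\|+\frac2q\|F\|\,\|\bar A\|.$$

The diagonal of $pG$ has norm at most $R^2$. So Lemma III.1(a) gives

$$\|\mathcal P_\Omega G-pG\|\lesssim\sqrt{q\lambda_1R^2}+R^2\sqrt{\log n},\qquad\|\bar A\|\lesssim\sqrt q.$$

Lemma III.2 gives $\|\mathcal P_\Omega\xi\|\lesssim\sqrt q$. Substituting these bounds and using $\log n\lesssim q$ proves the theorem. ∎

## IV. Conclusion

The sampling threshold of OS-MDS is the larger of a bulk term and a farthest-point term. In the regimes of Theorem I.2, the first truncation of SVD-MDS never lowers the threshold, and it raises the threshold for every skewed isotropic law. Centering with observed row means removes the quadratic dependence on $\mu^2d$ at negligible cost.

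The thresholds are asymptotic, and their corrections may be substantial at moderate $n$. We have not treated the critical windows, unbounded laws whose threshold lies at or below the order $q=\log^{3/2}n$, or SVD-MDS under strong noise or growing dimension.
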